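Claude

*Autonomous unpublished manuscript*

MSC: 90C20, 65K05, 62G08

# A counterexample and a replacement for the dual active set algorithm for convex regression

**Abstract**

Convex regression asks for the convex vector nearest to a given $y\in\mathbb R^n$ in the Euclidean norm. The main theorem of Gudkov, Mironov, Sidorov and Tyshkevich (2019) asserts that one finds it by repeatedly turning all violated convexity constraints into equalities. That theorem cannot be proved as stated: it holds for $n\leqslant4$ and is false for every $n\geqslant5$. This note gives a counterexample and proves the theorem's conclusion for a different rule of choosing active constraints. The new rule uses a table precomputed in $O(n^3)$ exact arithmetic operations. Starting from any subset $S$ of the optimal active set, it only adds indices and reaches the optimum in $n-2-|S|$ iterations. The proof rests on one elementary comparison lemma.

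**Keywords:** convex regression, active set algorithm, counterexample, dynamic programming.

## Introduction

For $z\in\mathbb R^n$, $n\geqslant3$, write $\Delta z_i=z_{i+1}-z_i$ and $\Delta^2z_i=z_{i+2}-2z_{i+1}+z_i$. Let $\Delta_2^n$ be the cone of convex vectors, that is, those with $\Delta^2z_i\geqslant0$ for all $i\in[1:n-2]$. The convex regression of $y\in\mathbb R^n$ is the unique solution $\hat z$ of

$$\|z-y\|^2\to\min_{z\in\Delta_2^n}. \tag{1}$$

Its active set is $S^*=\{i:\Delta^2\hat z_i=0\}$. For $S\subset[1:n-2]$, let $z(S)$ be the orthogonal projection of $y$ onto $\{z:\Delta^2z_i=0\text{ for }i\in S\}$.

The algorithm of Gudkov, Mironov, Sidorov and Tyshkevich [1] repeats the step

$$S\leftarrow S\cup\{i:\Delta^2z_i(S)<0\} \tag{2}$$

until $z(S)$ is convex. Their theorem claims that, from any initial $S\subset S^*$, it reaches $\hat z$ within $n-1-|S|$ iterations.

Rule (2) is Chandrasekaran's method [2], which is valid for linear complementarity problems whose matrix has nonpositive off-diagonal entries. Burdakov and Sysoev [3] use a rule of this kind for regularized monotone regression. The matrix of (1), however, has five diagonals with entries $1,-4,6,-4,1$.

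Algorithms for (1) are surveyed by Dimiccoli [4]. A general result of Granot and Skorin-Kapov [5] already gives a number of arithmetic operations polynomial in $n$. Fujishige, Kitahara and Végh [6] bound the running time of active set methods that both add and remove indices. The closest method to the one below is that of Gärtner and Sprecher [7], who solve tridiagonal and Hessenberg P-matrix complementarity problems by dynamic programming over leading subproblems. They observe that their argument fails for five diagonals. Dynamic programming over values and slopes is used in [8] for convex fitting in the maximum norm.

**The theorem of [1] is false, so this note does not give a simpler proof of it.** Theorem 1 refutes it and proves the parts that survive. Theorem 2 recovers optimality from every initial $S\subset S^*$, the iteration bound and the $O(n^3)$ total cost claimed in [1]. To do so it replaces (2) by a test against a precomputed table. The proofs use only the Karush–Kuhn–Tucker (KKT) conditions, continuity of the projection onto a closed convex set, and Gaussian elimination.

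## 1. Active set algorithms for convex regression

### Preliminary analysis

For $z\in\mathbb R^{k+1}$, $1\leqslant k\leqslant n-1$, put

$$\mu_i(z)=\sum_{j=1}^i(i+1-j)(z_j-y_j),\qquad -1\leqslant i\leqslant k+1.$$

Then $\mu_{-1}=\mu_0=0$ and

$$\Delta\mu_i=\sum_{j=1}^{i+1}(z_j-y_j),\qquad z_j-y_j=\mu_j-2\mu_{j-1}+\mu_{j-2}. \tag{3}$$

Call $z\in\mathbb R^{k+1}$ *admissible* if $\mu_k(z)=0$ and

$$\mu_i(z)\geqslant0,\qquad \Delta^2z_i\geqslant0,\qquad \mu_i(z)\,\Delta^2z_i=0 \tag{4}$$

for $1\leqslant i<k$. If also $\mu_c(z)=0$ for some $1\leqslant c<k$, then $(z_1,\dots,z_{c+1})$ is admissible too.

Define $g_i\in\mathbb R^n$ by $g_i^\top z=\Delta^2z_i$. The KKT conditions for (1) consist of $z-y=\sum_{i=1}^{n-2}\mu_ig_i$ and the relations (4) for these multipliers. By (3), they say that $\hat z$ is the unique admissible vector in $\mathbb R^n$ with $\Delta\mu_{n-1}=0$. This description by double sums is standard; see [9] and [1].

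**THEOREM 1.** *Consider algorithm (2).*

(a) *From any initial $S$ it stops at a convex vector within $n-2-|S|$ iterations. That vector is $\hat z$ if and only if the final active set lies in $S^*$.*

(b) *For $n\leqslant4$ and any initial $S\subset S^*$, it returns $\hat z$.*

(c) *For every $n\geqslant5$ there is a $y$ for which, started at $S=\varnothing$, it does not return $\hat z$.*

*Proof.* (a) Each iteration adds an index, and $z([1:n-2])$ is convex. If the final $S$ lies in $S^*$, then $\|z(S)-y\|\leqslant\|\hat z-y\|$, so the convex vector $z(S)$ equals $\hat z$. The converse is immediate.

(b) It suffices to show that a step preserves $S\subset S^*$. This is clear if $S^*=[1:n-2]$. No step is made if $S=S^*$, because $z(S^*)=\hat z$ by the KKT conditions. Up to reflection, the only remaining case is $n=4$, $S=\varnothing$, $S^*=\{1\}$. There $\hat z=y+\mu_1g_1$, so $\Delta^2y_2=\Delta^2\hat z_2+4\mu_1>0$ and index 2 is not added.

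(c) Take

$$(y_1,\dots,y_5)=(-2,4,-2,0,1),\qquad y_j=(j-4)^2\quad(j\geqslant6).$$

The second differences of $y$ are $-12,8,-1,2,2,\dots$, so the first step gives $S=\{1,3\}$. Let

$$z=y+\tfrac{71}{35}g_1-\tfrac6{35}g_3=\left(\tfrac1{35},-\tfrac2{35},-\tfrac5{35},\tfrac{12}{35},\tfrac{29}{35},y_6,\dots,y_n\right).$$

Its second differences are $0,\frac{20}{35},0,\frac{94}{35},\frac{64}{35},2,2,\dots$. Since $z-y$ lies in the span of $g_1$ and $g_3$, we have $z=z(S)$. This vector is convex, so the algorithm returns it, with

$$\|z-y\|^2=24+\tfrac6{35}.$$

But $y+2g_1=(0,0,0,0,1,y_6,\dots,y_n)$ is also convex and has squared error $24$. □

**REMARK.** The example contradicts Lemma 3 of [1], whose proof deduces $z_5-y_5>0$ from the violation of the third constraint. Here $z_5-y_5=-6/35$.

The obvious rules that add one violated index at a time also fail. In the example, $\hat z=y+2g_1$ by the KKT conditions, so the rightmost violated index is not in $S^*$. Reflection gives the same failure for the leftmost index. For the most violated index, take $y=(1,6,7,4,-3,0,-3,4,7,6,1)$. Then $\hat z_j=|j-6|$, with multipliers $(4,6,4,0,0,0,4,6,4)$. The unique most violated index is $5\notin S^*$.

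### An active set algorithm with thresholds

The new algorithm decides from right to left which constraints are active. All decisions made so far are summarized in one linear equation for the *state*

$$X_k(z)=\big(\Delta\mu_k(z),\ z_{k+1},\ \Delta z_k\big),$$

which depends only on $z_1,\dots,z_{k+1}$.

Call an affine function $L(r,x,s)$ *increasing* if the coefficients of $r,x,s$ are nonnegative and not all zero. For such an $L$, consider the problem

$$P(k,L):\quad\text{find an admissible }z\in\mathbb R^{k+1}\text{ with }L(X_k(z))=0.$$

Problem (1) is $P(n-1,R)$, where $R(r,x,s)=r$.

*Crossing a linear piece.* Let $1\leqslant c<a\leqslant n-1$ and $d=a-c$. Suppose that $\mu_c(z)=0$ and $\Delta^2z_i=0$ for $c<i<a$. Put $r=\Delta\mu_c(z)$, $x=z_{c+1}$ and $s=\Delta z_a$, so that $z_{c+1+j}=x+js$ for $0\leqslant j\leqslant d$. Summing in (3) gives

$$\begin{aligned}
\mu_a(z)&=H_{c,a}(r,x,s):=dr+\frac{d(d-1)}2x+\frac{d^3-d}6s-\sum_{j=1}^d(d-j)y_{c+1+j},\\
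X_a(z)&=G_{c,a}(r,x,s):=\Big(r+dx+\frac{d(d+1)}2s-\sum_{j=1}^dy_{c+1+j},\ \ x+ds,\ \ s\Big).
\end{aligned} \tag{5}$$

Suppose also that $\mu_a(z)=0$. For $d=1$ this says $r=0$. For $d\geqslant2$ it determines $s$, and substitution gives $X_a(z)=\Phi_{c,a}(r,x)$, where $\Phi_{c,a}$ is affine with linear part

$$-\left(\frac{2d+1}{d-1}r+\frac d2x,\ \ \frac{6d}{d^2-1}r+\frac{2d-1}{d+1}x,\ \ \frac6{d^2-1}r+\frac3{d+1}x\right).$$

All six coefficients are negative. Hence, if $L$ is increasing, so is

$$L^{c,a}(r,x,s):=\begin{cases}r,&d=1,\\-L(\Phi_{c,a}(r,x)),&d\geqslant2.\end{cases}$$

Under the above assumptions on $z$,

$$L(X_a(z))=0\quad\Longrightarrow\quad L^{c,a}(X_c(z))=0. \tag{6}$$

*Thresholds.* By Lemma 2 below, $P(c,H_{c,a})$ has a unique solution. Extend it, keeping its last slope, to a vector $t\in\mathbb R^{a+1}$. Then $t$ satisfies (4) for $1\leqslant i\leqslant c$, and (5) gives

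$$\mu_c(t)=\mu_a(t)=0,\qquad \Delta^2t_i=0\quad(c\leqslant i<a). \tag{7}$$

Thus $t$ is the borderline case for index $c$: both the multiplier and the second difference vanish there. Define the *threshold*

$$T_{c,a}=X_a(t)=G_{c,a}(X_c(t)).$$

The following procedure computes both the thresholds and the regression.

**PROCEDURE** $\mathrm{Sweep}(k,L,S)$

**begin**

- $a\leftarrow k$, $\Lambda\leftarrow L$;
- **for** $c\in[1:k-1]\setminus S$, in decreasing order, **do**
  - **if** $\Lambda(T_{c,a})\geqslant0$, set $S\leftarrow S\cup\{c\}$;
  - **else** set $\Lambda\leftarrow\Lambda^{c,a}$ and then $a\leftarrow c$;
- return the solution $z\in\mathbb R^{k+1}$ of

$$\Delta^2z_i=0\ \ (i\in S),\qquad \mu_i(z)=0\ \ (i\in[1:k]\setminus S),\qquad L(X_k(z))=0. \tag{8}$$

**end**

**THE THRESHOLD ALGORITHM**

**begin**

- input $y\in\mathbb R^n$ and $S\subset S^*$, for example $S=\varnothing$;
- (*table*) **for** $c=1,\dots,n-2$ and, for each $c$, **for** $a=c+1,\dots,n-1$ **do**
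  - $z\leftarrow\mathrm{Sweep}(c,H_{c,a},\varnothing)$ and $T_{c,a}\leftarrow G_{c,a}(X_c(z))$;
- (*main sweep*) return $\mathrm{Sweep}(n-1,R,S)$.

**end**

In the main sweep, (8) is the Lagrange system for the projection $z(S)$.

## 2. The convergence analysis of the threshold algorithm

### Lemmas

For $z,z'\in\mathbb R^{k+1}$, write $v=z-z'$ and $u_i=\mu_i(z)-\mu_i(z')$. By (3), $u_0=0$, $u_1=v_1$ and $\Delta u_i-\Delta u_{i-1}=v_{i+1}$. If both vectors satisfy (4) at an index $i$, then

$$u_i\,\Delta^2v_i=-\mu_i(z)\,\Delta^2z'_i-\mu_i(z')\,\Delta^2z_i\leqslant0. \tag{9}$$

The quantity $W_i$ in the next proof is a discrete version of a Wronskian-type expression from the oscillation theory of fourth-order equations; compare [10].

**LEMMA 1 (comparison).** *Suppose that $v\neq0$, $u_k=0$ and $u_i\Delta^2v_i\leqslant0$ for $1\leqslant i<k$.*

(a) *The three coordinates $\Delta u_k$, $v_{k+1}$, $\Delta v_k$ of $X_k(z)-X_k(z')$ are nonzero and have a common sign $\sigma\in\{1,-1\}$.*

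(b) *Let $1\leqslant c<k$ and $\Delta^2v_i=0$ for $c<i<k$. Then $\sigma u_c\leqslant0$. If $u_c=0$, then $\sigma\Delta^2v_c>0$.*

*Proof.* Set $v_{k+2}=0$ and $W_i=v_{i+1}u_{i+1}-v_{i+2}u_i$. Then $W_0=v_1^2$, and

$$W_i-W_{i-1}=v_{i+1}^2-u_i\Delta^2v_i\geqslant v_{i+1}^2\qquad(1\leqslant i\leqslant k).$$

Therefore

$$W_i\geqslant v_1^2+\dots+v_{i+1}^2\qquad(0\leqslant i\leqslant k). \tag{10}$$

We first show that, for every $c$ as in (b),

$$u_c\neq0\quad\Longrightarrow\quad u_c\,\Delta v_k<0. \tag{11}$$

If this fails, then after exchanging $z$ and $z'$ if necessary, $u_c>0$ and $\Delta v_k\geqslant0$. Let $b\in[0:c-1]$ be the largest index with $u_b\leqslant0$. Then $\Delta^2v_i\leqslant0$ for $b<i<k$, so $v_{b+1}\leqslant\dots\leqslant v_{k+1}$. Since $u_{b+1}>0$,

$$0\leqslant W_b\leqslant v_{b+2}\,\Delta u_b.$$

As $\Delta u_b>0$, this gives $v_{b+2}\geqslant0$. Hence $\Delta u_i=\Delta u_b+\sum_{j=b+2}^{i+1}v_j>0$ for $b\leqslant i<k$. So $u_k>u_c>0$, a contradiction. This proves (11).

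(a) By (10), $v_{k+1}\Delta u_k=W_k>0$. Let $\sigma$ be the common sign of these two factors. If $v_1=\dots=v_k=0$, then $\Delta v_k=v_{k+1}$. Otherwise $k\geqslant2$ and $-v_{k+1}u_{k-1}=W_{k-1}>0$. Then $u_{k-1}$ has sign $-\sigma$, and (11) with $c=k-1$ gives $\sigma\Delta v_k>0$.

(b) The first claim follows from (11) and (a). Now let $u_c=0$. We have $\sigma\Delta u_c=\sigma u_{c+1}\leqslant0$, by the first claim at $c+1$ or because $c+1=k$. If $(v_1,\dots,v_{c+1})\neq0$, part (a) applied to this shorter vector gives $\sigma\Delta v_c<0$. Otherwise $\Delta v_c=0$. In both cases $\sigma\Delta^2v_c=\sigma(\Delta v_k-\Delta v_c)>0$. □

**LEMMA 2 (thresholds exist).** *For $1\leqslant c<a\leqslant n-1$, problem $P(c,H_{c,a})$ has exactly one solution.*

*Proof.* For $\rho\in\mathbb R$, let $z^\rho$ be the convex regression of $(y_1,\dots,y_c,y_{c+1}+\rho)$. (For $c=1$ there are no constraints.) By the KKT conditions, $z^\rho$ is the unique vector in $\mathbb R^{c+1}$ that is admissible for the original data and has $\Delta\mu_c=\rho$. Being a projection, it depends continuously on $\rho$.

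By (9) and Lemma 1(a), every coordinate of $X_c(z^\rho)$ increases with $\rho$. So $H_{c,a}(X_c(z^\rho))$ equals $(a-c)\rho$ plus a continuous nondecreasing function of $\rho$. It therefore has exactly one zero. □

**LEMMA 3 (the test is exact).** *Let $\Lambda$ be increasing and let $z$ solve $P(a,\Lambda)$. Let $1\leqslant c<a$, and suppose that $\Delta^2z_i=0$ for $c<i<a$. Then*

$$\Delta^2z_c>0\iff\Lambda(T_{c,a})<0.$$

*Proof.* Compare $z$ with the vector $z'=t$ of (7). If $z=t$, both statements are false. Otherwise Lemma 1 applies with $k=a$, because (9) holds for $i\leqslant c$ and $\Delta^2v_i=0$ for $c<i<a$.

Since $\Lambda(X_a(z))=0$, part (a) shows that $\Lambda(T_{c,a})$ has sign $-\sigma$. By (7), $u_c=\mu_c(z)\geqslant0$ and $\Delta^2v_c=\Delta^2z_c$. If $\sigma=1$, part (b) gives $u_c=0$ and then $\Delta^2z_c>0$. Conversely, if $\Delta^2z_c>0$, then $u_c=0$ by (4), and part (b) gives $\sigma=1$. □

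### Optimality and complexity analysis

**THEOREM 2.** *For every $y\in\mathbb R^n$ and every initial $S\subset S^*$, the threshold algorithm returns the solution $\hat z$ of (1). In exact arithmetic, its table takes $O(n^3)$ operations and comparisons. Its main sweep then enlarges $S$ to $S^*$, without removing any index, in $n-2-|S|$ iterations and $O(n)$ operations.*

*Proof.* Let $L$ be increasing and let $z$ solve $P(k,L)$. Suppose that $\Delta^2z_i=0$ for all $i$ in the initial set $S$, and that the thresholds $T_{c,a}$ with $c<a\leqslant k$ are known. We claim that $\mathrm{Sweep}(k,L,S)$ ends with $S=\{i:\Delta^2z_i=0\}$ and returns $z$ in $O(k)$ operations.

Whenever an index $c$ is about to be tested, $\Lambda$ is increasing and

$$\mu_a(z)=0,\qquad\Lambda(X_a(z))=0,\qquad\Delta^2z_i=0\quad(c<i<a).$$

This holds at the start, and skipping an index of the initial set preserves it. It allows us to apply Lemma 3 to $(z_1,\dots,z_{a+1})$, so $c$ is added exactly when $\Delta^2z_c=0$. In that case the conditions persist. Otherwise $\mu_c(z)=0$ by (4), and (6) restores them with $a=c$. Thus the final $S$ is as claimed, and $z$ satisfies (8).

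If $z'\neq z$ also satisfied (8), then $u_k=0$ and $u_i\Delta^2v_i=0$ for $1\leqslant i<k$. Lemma 1(a) would give $L(X_k(z))\neq L(X_k(z'))$, which is impossible. So the square system (8) is nonsingular, and the sweep returns $z$.

Each test costs $O(1)$ operations. An update of $\Lambda$ costs $O(a-c)$, and these lengths sum to less than $k$. By (3), system (8) has bounded bandwidth in the unknowns $\mu_1,\dots,\mu_{k+1}$. Gaussian elimination with row exchanges solves it in $O(k)$ operations. This proves the claim.

The sweep that computes $T_{c,a}$ uses only thresholds whose first index is less than $c$, and its problem has a solution by Lemma 2. By induction on $c$, all $O(n^2)$ thresholds are computed correctly, at a cost of $O(n)$ each. Finally, apply the claim to $P(n-1,R)$, whose solution is $\hat z$. This sweep makes one iteration for each index of $[1:n-2]$ outside the initial set. □

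For the counterexample $y=(-2,4,-2,0,1)$, the main sweep from $S=\varnothing$ has $\Lambda=R$ throughout. It consults $T_{3,4}=(-1,0,0)$, $T_{2,3}=(0,0,0)$ and $T_{1,3}=(10,7,3)$. It rejects index 3, adds indices 2 and 1, and returns $\hat z=(0,0,0,0,1)$.

## Conclusion

The algorithm of [1] terminates within the stated number of iterations, but for every $n\geqslant5$ its output can fail to be optimal. A constraint violated by the current fit need not be active at the optimum. Replacing the violation test by the threshold test gives an exact algorithm for (1) that only adds indices and needs no nondegeneracy assumption. Its $O(n^3)$ cost lies in the table, and the bound $n-2-|S|$ counts only the iterations of the main sweep. Its behaviour in floating-point arithmetic is not analysed here.
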